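# On the Sensitivity of Reward Inference to Arbitrary Human Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward inference reads behavior through a model of the human, and every such model is wrong. Existing guarantees bound the reward error by the model's error at the true reward, which cannot be measured without knowing that reward. We ask: *can an inferred reward be trusted when nothing is known about the human's biases?* We let the human be an arbitrary map from environments and their reward functions to policies. For linear rewards with a Gaussian prior, we show that the answer is governed by one number $\sigma$, computed from the environments alone. Up to a scalar factor and one reward-independent shift, the squared reward error is at most of order $\sigma$ times the disagreement between the rewards inferred in different environments. This disagreement needs no reward labels, and some human attains the factor $\sigma$ on every distribution of environments. In particular, a perfect fit identifies the reward exactly when $\sigma$ is finite. When $\sigma$ is small, even a badly wrong model suffices. For isotropic environments that each span $m$ of $d$ feature directions, any demonstrator who earns a fraction $\kappa$ of the optimal return can teach a policy that earns a fraction $1-O(m/(\kappa^2d))$. For $m=d$, no learner can in general guarantee more than $\kappa$.

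## 1 Introduction

To learn what people want from what they do, we need an account of how the one produces the other. The usual account is noisy rationality. Real people are myopic, misjudge dynamics and follow heuristics, and no list of such biases will be complete.

Hong, Bhatia and Dragan (2023) asked how accurate the account must be. Under strong log-concavity, they bound the reward error linearly by the KL divergence between the human and the model at the true reward. This leaves two difficulties. The divergence cannot be measured, because a model may fit perfectly at the wrong reward. The bound also says nothing when the model is poor. Both difficulties look fundamental, since any behavior is compatible with any reward if the planner is unrestricted (Armstrong and Mindermann, 2018).

We show that both can be overcome using something already contained in the definition of a planner. A planner acts on the rewards of the environment it is in. It may distort them arbitrarily, but it does not consult the rewards of outcomes that are absent. To mislead a learner who watches many environments, these separate distortions must fit together into one wrong reward. Whether they can is a geometric property of the environments.

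We measure this property by a *sensitivity* $\sigma$, defined by an eigenvalue problem on $d\times d$ matrices. Our first result is negative: for every distribution of environments, some human causes a squared reward error of $\sigma$ times the observed disagreement between environments. A single environment has $\sigma=\infty$. Our main result is that no human does much worse, however nonlinear, discontinuous or environment-specific the bias. Only two ambiguities remain: a scalar factor, and a fixed shift that can be estimated from other tasks with unknown rewards.

Thus goodness of fit certifies the reward whenever $\sigma$ is finite, and a good fit is unnecessary when $\sigma$ is small. We derive corresponding guarantees for maximum likelihood, compute $\sigma$ for several families of environments, and show how to outperform an arbitrary demonstrator from finitely many trajectories.

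## 2 Related Work

Inverse reinforcement learning (IRL) usually assumes an optimal or maximum-entropy (MaxEnt) demonstrator (Ng and Russell, 2000; Ziebart, 2010). Under the latter model, several environments can remove the ambiguity of reward shaping (Cao et al., 2021), at a rate governed by principal angles (Schlaginhaufen and Kamgarpour, 2024). Recent results allow some misspecification. Schlaginhaufen and Kamgarpour (2026) give fast rates towards the best-fitting reward. Villin et al. (2026) prove transfer up to the expert's own suboptimality, and Kim et al. (2026) use given bounds on the suboptimality of several demonstrators. We use multiple environments to remove the human's bias itself.

Armstrong and Mindermann (2018) show that a policy cannot be decomposed into a planner and a reward without further assumptions. Skalse and Abate (2023; 2024) characterize the misspecifications that a model tolerates, and find that very mild ones can cause large errors. Our setting is close to that of Shah et al. (2019), who study experimentally whether one unknown planner can be learned from many tasks. To our knowledge, no earlier result bounds the reward error for arbitrary planners by an observable quantity.

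Our arguments draw on ideas from other fields. Regression with a wrong link function recovers the right direction under elliptical designs (Ruud, 1983; Li and Duan, 1989), and approximately so for most directions in high dimension (Hall and Li, 1993). There the response depends on the features only through the index, whereas our human may inspect the features and our design is arbitrary. Lyu and Fu (2022) use linear relations between channels to remove unknown smooth scalar nonlinearities, which is the closest precedent for our identifiability statement. Our notion of locality is a cardinal form of independence of irrelevant alternatives, and orthogonal expansions have been used to prove quantitative Arrow theorems (Kalai, 2002; Mossel, 2012). Our eigenvalue is of the kind that defines quantum expanders (Hastings, 2007), and the key step of our proof resembles monogamy of entanglement. Reductions of a spectral gap to low-degree polynomials also occur for exchange processes (Caputo et al., 2026).

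## 3 Problem Setup

**Environments and rewards.** An environment $e\sim\nu$ is a reward-free Markov decision process (MDP) with features $\phi_e(s,a)\in\mathbb R^d$, where $d\ge2$. The reward is $\theta^\top\phi_e(s,a)$. Let $P_e$ be the orthogonal projection onto the span of the features of $e$. Given $e$, knowing its reward function is the same as knowing $P_e\theta$. A comparison judged by the reward difference $\theta^\top x$ is a one-step environment with features $\pm x/2$.

We draw $\theta\sim N(0,I_d)$ independently of $e$. Other nondegenerate Gaussian priors reduce to this by a change of coordinates, and Section 5.3 treats non-Gaussian priors. We write $|\cdot|$ for Euclidean and Frobenius norms.

**True and assumed human.** The human is any measurable map $\pi^*(e,P_e\theta)$ to policies. It may use the features, differ arbitrarily between environments, and be far from every rational model. Myopia, false beliefs about the dynamics and risk sensitivity are all of this form. We call a function of $(e,\theta)$ *local* if it depends on $\theta$ only through $P_e\theta$, and *global* if it does not depend on $e$.

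The learner has a model $\tilde\pi_e(u)$ of behavior under reward parameter $u$. The learner also chooses weights $W_e\succeq0$ with $W_eP_e=W_e$, such that $\bar W=\mathbb E W_e$ is finite and invertible. Natural choices are $P_e$ and the model's Fisher information, whose kernel discards reward shaping. We call the model *faithful* if $\tilde\pi_e(u)$ and $\tilde\pi_e(u')$ induce the same trajectory distribution exactly when $W_eu=W_eu'$. We assume this only where stated.

Vector-valued functions of $(e,\theta)$ carry the inner product and norm
$$\langle y,z\rangle=\mathbb E[y^\top W_ez],\qquad \|y\|^2=\langle y,y\rangle .$$
We identify functions at distance zero. In particular, $\theta$ and $P_e\theta$ are identified.

**Reward inference.** Apply any inference procedure, with any model, to the human's policy in environment $e$. Call its output $y\in\mathbb R^d$, taking the mean output if it uses sampled demonstrations. Then $y$ is local. We assume only $\|y\|<\infty$. These estimates are combined by least squares:
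$$F(\theta)=(\operatorname{Pool}y)(\theta)=\bar W^{-1}\,\mathbb E[W_ey\mid\theta].$$
The operator $\operatorname{Pool}$ is the orthogonal projection onto global functions. Section 5.1 treats joint maximum likelihood.

**Reward inference error.** For global $F$, define
$$\operatorname{Err}(F)=\min_{b\in\mathbb R^d,\;c\in\mathbb R}\|F-b-c\theta\|^2 .$$
The same $b$ and $c$ must serve for every $\theta$. Both are unavoidable, since a human who follows the model with reward $b+c\theta$ is local and fits it perfectly.

The optimal shift is $b=\mathbb EF$, which we call the *habit*. It can be estimated by averaging over tasks with unknown rewards. It vanishes, for example, if the human looks only at dynamics and rewards, and both $\nu$ and the inference are symmetric under $\phi\mapsto-\phi$. The optimal scale for $F=\operatorname{Pool}y$ is $c=\langle y,\theta\rangle/\operatorname{tr}\bar W$. So $c>0$ exactly when the separate estimates correlate positively with the truth.

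This error controls performance. Suppose that in a test environment $e'$, the returns of any two policies under any $u$ differ by at most $(u^\top D_{e'}u)^{1/2}$, and that $\mathbb ED_{e'}\preceq L\bar W$. If $c>0$, taking $u=\theta-(F-b)/c$ shows that optimizing $F-b$ has expected regret at most $\sqrt{L\operatorname{Err}(F)}/c$.

**Human model error.** We measure misfit by the *disagreement* between environments,
$$\operatorname{Dis}(y)=\|y-\operatorname{Pool}y\|^2 .$$
It is determined by the human's behavior across tasks and requires no reward labels. Our goal is to find how large $\operatorname{Err}$ can be relative to $\operatorname{Dis}$.

**Definition 1.** The *sensitivity* of the weighted environments is $\sigma=\lambda/(1-\lambda)$, where
$$\lambda=\max\left\{\frac{\mathbb E\operatorname{tr}(A^\top W_eAP_e)}{\operatorname{tr}(A^\top\bar WA)}\;:\;0\ne A\in\mathbb R^{d\times d},\ \operatorname{tr}(\bar WA)=0\right\}\le1 .$$
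We also set
$$\eta=\frac{\lambda_{\max}(\bar W)}{\operatorname{tr}\bar W}<1,\qquad \sigma_+=\frac{2\sigma}{1-\eta},\qquad \Lambda=\frac{\sigma_+}{1+\sigma_+}.$$

None of these quantities involves the human. The number $1/\eta$ is the effective dimension of $\bar W$, and $\sigma_+\le4\sigma$ once it is at least two.

## 4 The Bad News: Biases That Hide

We first show that a human can always turn the sensitivity into reward error. All proofs are in Appendix A.

**Theorem 2.** *Let the model be faithful, and let $y$ be the maximum likelihood estimate within each environment.*

*(a) For every $\nu$ and $t>0$, there is a human with $b=0$ and $c=1$ such that*
$$\operatorname{Err}(\operatorname{Pool}y)=t^2\lambda^2>0,\qquad \operatorname{Dis}(y)=t^2\lambda(1-\lambda).$$
*The ratio is $\sigma$. If $\sigma=\infty$, this human behaves exactly as the model does with reward $(I+tA)\theta$, where $A$ is not a multiple of $I$.*

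*(b) For every integer $K\ge2$, there is a distribution of comparisons, with $W_e=P_e$ and $\sigma=1/(K-1)$, that has the following property. For every estimator $\hat\theta$ that sees the human's policies under $\theta$ in all environments, some human with $b=0$, $c=1$ and $\operatorname{Dis}(y)\le1$ forces $\|\hat\theta-\theta\|^2\ge\sigma/3$.*

If every environment reveals the whole reward, then $P_e=I$ and $\sigma=\infty$. This covers any single environment, and explains why fit is no evidence of accuracy there. We also have $\sigma=\infty$ if the features split into two groups that never appear together, since the human can then undervalue one group without any inconsistency. Part (b) shows that the factor $\sigma$ is not an artifact of least squares.

## 5 The Good News: Stability Against Every Human

Definition 1 considers only linear distortions. Our main result is that it controls all distortions.

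**Theorem 3.** *If $\sigma<\infty$, then for every human, every model and every inference procedure,*
$$\operatorname{Err}(\operatorname{Pool}y)\;\le\;\sigma_+\operatorname{Dis}(y).$$

Together with Theorem 2(a), this determines the worst-case ratio for every distribution of environments, up to the factor $2/(1-\eta)$.

**Intuition.** Expand the inferred reward in Hermite polynomials of $\theta$. The constant term is the habit. The linear term is a matrix, and agreement between environments forces it towards a multiple of the identity. The quadratic term is an array $T_{ijl}$, with output index $i$ and input indices $j,l$. The same argument applied to $j$ forces $T_{ijl}\approx\delta_{ij}v_l$. Applied to $l$, it forces $T_{ijl}\approx\delta_{il}w_j$. The cosine between these two forms is at most $\eta$, so $T$ must be small. The same reasoning covers every higher degree with the same constant.

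**Corollary 4.** *Let $\sigma<\infty$, let $y$ be local, and let $F=\operatorname{Pool}y$.*

*(a) (Error correction.) $\operatorname{Err}(F)\le\Lambda\min_{b,c}\|y-b-c\theta\|^2$.*

*(b) (Any estimator.) Every global $F'$ satisfies $\operatorname{Err}(F')\le(1+\sigma_+)\|F'-y\|^2$.*

*(c) (Model selection.) Suppose $F$ is not constant. Put $y_0=y-\mathbb E[y\mid e]$ and $R^2=\|F-\mathbb EF\|^2/\|y_0\|^2$. Then*
$$\frac{\operatorname{Err}(F)}{\|F-\mathbb EF\|^2}\le\sigma_+\frac{1-R^2}{R^2},\qquad\text{and}\qquad R^2\ge\frac{\langle y_0,\theta\rangle^2}{\|y_0\|^2\|\theta\|^2}.$$

*(d) (Identifiability.) Suppose some faithful model and some global $F'$ of finite norm satisfy $\pi^*(e,P_e\theta)=\tilde\pi_e(F'(\theta))$ almost surely. Then $F'(\theta)=b+c\theta$ almost surely, for some $b$ and $c$.*

Part (a) says that pooling shrinks any systematic single-environment error by the factor $\Lambda$. In part (c), the first ratio is one minus the squared correlation between $F$ and $\theta$. A learner can therefore try many human models and keep the one with the largest observed $R^2$. If any candidate's centered estimates have correlation $\rho$ with the truth, the selected one has relative error at most $\sigma_+(1-\rho^2)/\rho^2$.

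Part (d) and Theorem 2(a) give a dichotomy. A perfect fit determines the reward up to habit and scale, whatever the planner, if and only if $\sigma<\infty$.

### 5.1 Joint maximum likelihood

Let $\ell_e(u;\theta)\ge0$ be a loss that is local in $\theta$ and differentiable in $u$, with $\mathbb E\ell_e(0;\theta)<\infty$. The main example is the KL divergence from the human to $\tilde\pi_e(u)$. Suppose that for some $\alpha\ge0$ and $\beta>0$, and all $u,v$,
$$\tfrac\alpha2\,v^\top W_ev\;\le\;\ell_e(u+v;\theta)-\ell_e(u;\theta)-v^\top\nabla\ell_e(u;\theta)\;\le\;\tfrac\beta2\,v^\top W_ev.\tag{1}$$
Let $F(\theta)$ minimize $L_\theta(u)=\mathbb E_e\ell_e(u;\theta)$. Let $\varepsilon=\mathbb EL_\theta(F(\theta))$ be the loss at the *fitted* reward.

**Theorem 5.** *Let $\sigma<\infty$.*

*(a) If $\alpha>0$, then $\operatorname{Err}(F)\le(4\beta/\alpha^2)\,\sigma_+\,\varepsilon$.*

*(b) If $\alpha=0$, the minimizer is almost surely unique, and $V=\|F-\mathbb EF\|^2<\infty$, then for some $b,c$,*
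$$\mathbb E\big[L_\theta(b+c\theta)-L_\theta(F(\theta))\big]\le2\beta\Lambda V+\sqrt{2\beta\Lambda V\varepsilon}.$$

Part (a) is the analogue of the bound of Hong et al., with an observable divergence and the extra factor $\sigma_+$. For example, it covers Bradley–Terry comparisons with $W_e=xx^\top$ and an added penalty $\frac\alpha2(|x^\top u|-M)_+^2$ on reward gaps above $M$. Here $\alpha=e^M/(1+e^M)^2$ and $\beta=1/2$.

Part (b) needs no strong log-concavity, and it covers unmodified MaxEnt IRL in finite MDPs with discount $\gamma$. Choose $W_e\succeq ff^\top$ for every discounted feature sum $f$ in $e$, from any start, and take $\beta=1/(1-\gamma)$. The left side is then the entropy-regularized regret of the learned policy under the reward $b+c\theta$ (Appendix A.4). For bounded $\beta$, $V$ and $\varepsilon$, it vanishes as $\sigma\to0$ even if the model never improves.

### 5.2 Instantiating the bound for specific environments

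**Proposition 6.** *In each of the following cases, $\eta=1/d$.*

*(a) (Isotropic features.) If the law of $(W_e,P_e)$ is invariant under orthogonal changes of basis and $P_e$ has rank $m<d$, then*
$$\sigma=\frac{(m+1)d-2}{d(d-m)},\qquad \Lambda\le\frac{2(m+2)}d .$$

*(b) (Shuffled features.) If that law is invariant under signed permutations of the coordinates, and the diagonal entries of $P_e$ are at most $\mu$, then $\lambda\le\mu+1/(d-1)$.*

*(c) (Tabular comparisons.) For uniformly random comparisons among $n\ge3$ items whose rewards sum to zero, with $d=n-1$ and $W_e=P_e$, we have $\sigma=1$.*

In case (a), hiding even one direction from each environment makes $\sigma$ finite, and $\sigma\to0$ as $m/d\to0$. Case (c) needs no random features. It says that consistency across pairs certifies a reward table, with a constant that does not grow with its size.

### 5.3 Groups and other priors

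**Theorem 7.** *Let $\sigma<\infty$.*

*(a) Let $\theta_1,\dots,\theta_p$ be independent standard Gaussian rewards. Let $y$ be any finite-norm function of $(e,P_e\theta_1,\dots,P_e\theta_p)$, and pool conditionally on all $p$ rewards. Then*
$$\min_{b,c_1,\dots,c_p}\Big\|\operatorname{Pool}y-b-\sum_ic_i\theta_i\Big\|^2\le\sigma_+\operatorname{Dis}(y).$$

*(b) Let $\theta=X+Z$, where $Z\sim N(0,I)$ is independent of $X$. Suppose $\mathbb E|X|^2<\infty$ and $\operatorname{Var}g(X)\le C\,\mathbb E|\nabla g(X)|^2$ for all smooth square-integrable $g$. Then Theorem 3 holds with constant $(1+C)(1+2C)\sigma_+$.*

By part (a), however a group votes or deliberates within each environment, a reward that fits its decisions is close to a weighted sum of its members' rewards plus a habit.

## 6 Outperforming an Arbitrary Demonstrator

We now give a finite-sample guarantee stated in terms of return. Call a distribution of finite MDPs *isotropic* if it is invariant under $\phi\mapsto O\phi$ for every orthogonal $O$. Let $f(\tau)=\sum_t\gamma^t\phi_e(s_t,a_t)$, and assume $\mathbb E\sup_\tau|f(\tau)|^2\le B^2$.

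Let $J$ be the human's expected return and $J^*$ the optimal expected return, both averaged over $e$ and $\theta$. A planner that ignores the reward has return zero. We assume only that $J=\kappa J^*>0$.

The learner sees trajectories $\tau_1,\dots,\tau_n$ under $\theta$. It also sees trajectories $\tau_1',\dots,\tau_n'$ from the same planner under independent unknown rewards drawn from the prior. Each trajectory comes from a fresh environment. The learner outputs
$$\hat\theta=\frac1n\sum_{i=1}^n\big(f(\tau_i)-f(\tau_i')\big).$$

**Theorem 8.** *Let $\nu$ be isotropic with $\operatorname{rank}P_e=m$. Let the test environments follow any isotropic distribution with finite positive optimal return.*

*(a) If $m<d$, then for every human, acting optimally for $\hat\theta$ earns in expectation at least a fraction $1-6\delta$ of the optimal test return, where*
$$\delta=\frac{\pi(m+2)}{\kappa^2d}+\frac{2dB^2}{nJ^2}.$$

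*(b) If $m=d$ is even, then for every $\kappa\in(0,1]$ and every learner, there is a human with $J=\kappa J^*$ for whom the learner earns at most a fraction $\kappa$.*

The estimator uses no human model, and the first term of $\delta$ has no dependence on the horizon. The test environments may be larger than the training environments and may have different dynamics.

## 7 Discussion

**Summary.** How accurate a human model must be depends on the environments in which the human is observed. When $\sigma$ is infinite, even a perfect fit is no guarantee. When $\sigma$ is finite, observable misfit bounds the reward error for every human. When $\sigma$ is small, the model barely matters. Choosing environments can therefore substitute for improving the model, and $\sigma$ can be evaluated before collecting demonstrations.

**Limitations and future work.** Our guarantees concern linear rewards and average over a prior. The planner must be fixed independently of the reward, and evaluating $\sigma$ requires the prior covariance. Estimating the habit and the disagreement requires several tasks from the same planner. A fixed bias, such as a preference for longer answers, cannot be separated from a value shared by all tasks. The results give no protection when every environment exposes the whole reward. Apart from Theorem 8, they are population statements, and we report no experiments. Nonlinear reward classes, general log-concave priors, and designing environments to minimize $\sigma$ remain open.

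## A Proofs

Let $\mathcal H=\{b+c\theta\}$. Its elements are both local and global. For a matrix or array $Y_e$ depending only on $e$, write
$$\|Y\|^2=\mathbb E|W_e^{1/2}Y_e|^2,\qquad \operatorname{Pool}Y=\bar W^{-1}\mathbb E[W_eY_e],$$
where $W_e$ acts on the first index. Here $\operatorname{Pool}$ is the orthogonal projection onto constant arrays. In this notation, Definition 1 says that $\|AP_e\|^2\le\lambda\|A\|^2$ for every constant matrix $A\perp I$.

### A.1 Proof of Theorem 2

**(a)** On constant matrices, define $\mathcal TA=\operatorname{Pool}(AP_e)$. We have $\langle A',\mathcal TA\rangle=\langle A'P_e,AP_e\rangle$, so $\mathcal T$ is self-adjoint with spectrum in $[0,1]$. Also $\mathcal TI=I$. Hence there is $A\perp I$ with $\|A\|=1$ and $\mathcal TA=\lambda A$.

We claim $\lambda>0$. Otherwise, almost surely, $W_eA'P_e=0$ for all $A'\perp I$. For a nonzero $x$ in the range of such a $W_e$, the functional $A'\mapsto x^\top A'x$ would vanish whenever $\operatorname{tr}(\bar WA')=0$. This would make $\bar W$ proportional to $xx^\top$, contradicting its invertibility.

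Let the human play $\tilde\pi_e((I+tA)P_e\theta)$. By faithfulness, $y=\theta+tAP_e\theta$ up to a function of norm zero. Thus $\operatorname{Pool}y=\theta+t\lambda A\theta$. Since $A\theta\perp\mathcal H$, we get $b=0$, $c=1$ and $\operatorname{Err}=t^2\lambda^2$. By Pythagoras,
$$\operatorname{Dis}(y)=\|y-\theta\|^2-\|\operatorname{Pool}y-\theta\|^2=t^2\lambda-t^2\lambda^2.$$
If $\lambda=1$, then $W_ey=W_e(I+tA)\theta$ almost surely, and faithfulness gives the last claim.

**(b)** If $d$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that $(x^\top x')^2=1/d$ whenever $x,x'$ lie in different bases (Calderbank et al., 1997). Take $K$ such bases, and let the comparison vector $x_e$ be uniform on their $Kd$ elements. Then $\bar W=I/d$.

Let $\mathcal D_k$ be the space of traceless matrices that are diagonal in basis $k$. These spaces are mutually orthogonal, because the Frobenius inner product of $\sum_ia_ix_ix_i^\top$ and $\sum_ja_j'x_j'x_j'^\top$ is $(\sum a_i)(\sum a_j')/d=0$. For traceless $A$, the ratio in Definition 1 is
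$$\frac{\sum_k|\operatorname{proj}_{\mathcal D_k}A|^2}{K|A|^2}.$$
So $\lambda=1/K$ and $\sigma=1/(K-1)$.

Let $\Phi$ and $G$ be the distribution functions of a standard normal variable and of its absolute value. For shifts $s_e\in[0,1)$, put
$$\xi_e=\Phi^{-1}\big((s_e+G(|x_e^\top\theta|))\bmod1\big),\qquad y=x_e(x_e^\top\theta+\xi_e).$$
Let the human play $\tilde\pi_e(y)$. For every fixed choice of shifts, $\xi_e$ is standard normal and is an even function of $\theta$. Hence $y-\theta\perp\mathcal H$ and $\|y-\theta\|=1$. This gives $b=0$, $c=1$ and $\operatorname{Dis}(y)\le1$.

Now draw the shifts independently and uniformly. The $\xi_e$ become independent standard normals, independent of $\theta$. The estimator sees a function of the numbers $x_e^\top\theta+\xi_e$. Given these numbers, $\theta$ has covariance $(I+\sum_ex_ex_e^\top)^{-1}=I/(K+1)$. Therefore $\|\hat\theta-\theta\|^2\ge1/(K+1)\ge\sigma/3$ on average over the shifts, and so for some fixed shifts. ∎

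### A.2 Proof of Theorem 3

**The linear case.** Let $Y_e$ be matrices with $Y_eP_e=Y_e$ and $\|Y\|<\infty$, and let $T=\operatorname{Pool}Y$. We claim
$$\min_c\|T-cI\|^2\le\sigma\|Y-T\|^2.\tag{2}$$
Choose $c$ so that $A=T-cI\perp I$, and put $Y_e'=Y_e-cP_e$. Since $W_eP_e=W_e$, we have $\operatorname{Pool}Y'=A$ and $\|Y'-A\|=\|Y-T\|$. Since $Y_e'P_e=Y_e'$,
$$\|A\|^2=\langle A,Y'\rangle=\langle AP_e,Y'\rangle\le\sqrt\lambda\,\|A\|\,\|Y'\|.$$
Thus $\|A\|^2\le\lambda\|Y'\|^2=\lambda(\|A\|^2+\|Y-T\|^2)$, which rearranges to (2).

**Two input indices.** Let $Y_e=(Y_{ijl})$ be arrays of finite norm that are unchanged when $P_e$ is applied to the index $j$, and also when it is applied to the index $l$. Let $T=\operatorname{Pool}Y$. We claim
$$\|T\|^2\le\sigma_+\|Y-T\|^2.\tag{3}$$
Consider the subspaces
$$\mathcal S_1=\{(\delta_{ij}v_l):v\in\mathbb R^d\},\qquad \mathcal S_2=\{(\delta_{il}w_j):w\in\mathbb R^d\}.$$
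Let $S_1,S_2$ be the orthogonal projections of $T$ onto them. Applying (2) for each fixed $l$ and summing gives $\|T-S_1\|^2\le\sigma\|Y-T\|^2$. Fixing $j$ instead gives the same bound for $S_2$.

The arrays $(\delta_{ij}v_l)$ and $(\delta_{il}w_j)$ have squared norms $|v|^2\operatorname{tr}\bar W$ and $|w|^2\operatorname{tr}\bar W$. Their inner product is $w^\top\bar Wv$. Hence $|\langle S_1,S_2\rangle|\le\eta\|S_1\|\|S_2\|$. Writing $q=\|S_1\|^2+\|S_2\|^2$, we obtain
$$q=\langle T,S_1+S_2\rangle\le\|T\|\sqrt{(1+\eta)q}.$$
So $q\le(1+\eta)\|T\|^2$, and
$$(1-\eta)\|T\|^2\le2\|T\|^2-q=\|T-S_1\|^2+\|T-S_2\|^2\le2\sigma\|Y-T\|^2.$$
This proves (3).

**The general case.** Replace $y$ by its projection onto the range of $W_e$. This changes no relevant quantity, and makes $y$ square-integrable in $\theta$ for almost every $e$. Let $\mathrm{He}_k$ be the Hermite tensor of order $k$, so that $\mathrm{He}_1=\theta$ and $\mathrm{He}_2=\theta\theta^\top-I$. Define
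$$Y^{(k)}_e=(k!)^{-1/2}\,\mathbb E[y\otimes\mathrm{He}_k(\theta)\mid e].$$
This array has one output index and $k$ input indices. Parseval's identity gives $\|y\|^2=\sum_{k\ge0}\|Y^{(k)}\|^2$.

Fix $e$ and take an orthonormal basis adapted to $P_e$. By locality, $y$ does not depend on the coordinates in $\ker P_e$. Every Hermite coefficient involving such a coordinate therefore vanishes. So $Y_e^{(k)}$ is unchanged when $P_e$ is applied to any input index.

Because $e$ and $\theta$ are independent, $F=\operatorname{Pool}y$ has coefficients $T^{(k)}=\operatorname{Pool}Y^{(k)}$. Parseval's identity now gives
$$\operatorname{Dis}(y)=\sum_{k\ge0}\|Y^{(k)}-T^{(k)}\|^2,\qquad \operatorname{Err}(F)=\min_c\|T^{(1)}-cI\|^2+\sum_{k\ge2}\|T^{(k)}\|^2.$$
Apply (2) for $k=1$. For $k\ge2$, fix all but the first two input indices, apply (3), and sum over the fixed indices. Since $\sigma\le\sigma_+$, summing over $k$ proves the theorem. ∎

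### A.3 Proof of Corollary 4

**(a)** For $h\in\mathcal H$, Pythagoras and Theorem 3 give
$$\|y-h\|^2=\operatorname{Dis}(y)+\|F-h\|^2\ge(1/\sigma_++1)\operatorname{Err}(F).$$

**(b)** We have $\|F'-y\|^2=\|F'-F\|^2+\operatorname{Dis}(y)$. By the triangle inequality and Cauchy–Schwarz,
$$\sqrt{\operatorname{Err}(F')}\le\|F'-F\|+\sqrt{\sigma_+\operatorname{Dis}(y)}\le\sqrt{1+\sigma_+}\,\|F'-y\|.$$

**(c)** The function $y_0$ is local, with $\operatorname{Pool}y_0=F-\mathbb EF$ and $\operatorname{Dis}(y_0)=(1-R^2)\|y_0\|^2$. Theorem 3 gives the first inequality. The second is Cauchy–Schwarz applied to $\langle y_0,\theta\rangle=\langle F-\mathbb EF,\theta\rangle$.

**(d)** Let $\theta'=P_e\theta+(I-P_e)Z$, where $Z$ is an independent standard Gaussian. Then $(e,\theta')$ has the law of $(e,\theta)$, and the human acts identically under $\theta$ and $\theta'$. Faithfulness gives $W_eF'(\theta)=W_eF'(\theta')$ almost surely. So the local function $y=\mathbb E[F'(\theta')\mid e,\theta]$ satisfies $\|F'-y\|=0$. Apply (b). ∎

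### A.4 Proof of Theorem 5

Along $\ker W_e$, the loss is affine by (1) and nonnegative, hence constant. So it depends on $u$ only through $W_eu$, and its gradient lies in the range of $W_e$. Let $W_e^+$ be the pseudoinverse. Taking $v=-W_e^+\nabla\ell_e/\beta$ in (1) gives
$$\nabla\ell_e^\top W_e^+\nabla\ell_e\le2\beta\ell_e.\tag{4}$$
By (1) and (4), the expected loss of any finite-norm function is finite, and it can be differentiated under the expectation.

The convex function $(b,c)\mapsto\mathbb EL_\theta(b+c\theta)$ attains its minimum. Indeed, almost every $L_\theta$ is convex with a unique minimizer, so it tends to infinity along every ray. By Fatou's lemma, the same holds for the function of $(b,c)$.

Let $F_0\in\mathcal H$ be a minimizer, and define
$$D=\mathbb E[L_\theta(F_0)-L_\theta(F)],\qquad z=W_e^+\nabla\ell_e(F_0;\theta),\qquad G=\operatorname{Pool}z.$$
The function $z$ is local, because $W_eF_0$ is. Optimality of $F_0$ gives $z\perp\mathcal H$, and hence $G\perp\mathcal H$. Corollary 4(a) and (4) yield
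$$\|G\|^2=\operatorname{Err}(G)\le\Lambda\|z\|^2\le2\beta\Lambda(\varepsilon+D).\tag{5}$$
If $\alpha>0$, then $\frac\alpha2\|F\|^2\le\mathbb EL_\theta(0)<\infty$. So $F$ has finite norm in both parts of the theorem, and (1) gives
$$D\le\langle G,F_0-F\rangle-\tfrac\alpha2\|F_0-F\|^2.\tag{6}$$

**(a)** First suppose $\Lambda\le\alpha/(2\beta)$. By (5) and (6),
$$D\le\frac{\|G\|^2}{2\alpha}\le\frac{\beta\Lambda}\alpha(\varepsilon+D),$$
so $D\le2\beta\Lambda\varepsilon/\alpha$. Strong convexity at $F$ gives
$$\operatorname{Err}(F)\le\|F-F_0\|^2\le2D/\alpha\le4\beta\Lambda\varepsilon/\alpha^2.$$
This suffices, since $\Lambda\le\sigma_+$.

Otherwise, $1+\sigma_+=\sigma_+/\Lambda\le2\beta\sigma_+/\alpha$. Let $y$ minimize $\ell_e(\cdot\,;\theta)$ over the range of $W_e$. It is local, and (1) gives $\|F-y\|^2\le2\varepsilon/\alpha$. Corollary 4(b) gives the claim.

**(b)** Since $G\perp\mathcal H$, inequality (6) gives $D\le\langle G,\mathbb EF-F\rangle\le\|G\|\sqrt V$. By (5), $D^2\le2\beta\Lambda V(\varepsilon+D)$. Solving this quadratic inequality gives the claim. ∎

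**The MaxEnt case.** Let $v_e(u)$ be the soft optimal value. Let $f_e(\pi)$ and $H_e(\pi)$ be the expected discounted features and causal entropy of a policy $\pi$. Telescoping the soft Bellman equation shows that the human's expected discounted sum of per-step KL divergences is
$$\ell_e(u;\theta)=v_e(u)-u^\top f_e(\pi^*)-H_e(\pi^*).$$
Differentiating the soft Bellman equation twice gives
$$\nabla^2v_e=\sum_t\gamma^t\,\mathbb E\operatorname{Cov}_a\big(\nabla Q(s_t,a)\big),$$
where states and actions follow $\tilde\pi_e(u)$. Each $\nabla Q$ is an expected discounted feature sum, so $0\preceq\nabla^2v_e\preceq W_e/(1-\gamma)$. This verifies (1).

Write $\hat\pi=\tilde\pi_e(F)$. Stationarity of $F$ says that $\mathbb E_ef_e(\hat\pi)=\mathbb E_ef_e(\pi^*)$. Consequently
$$L_\theta(u)-L_\theta(F)=\mathbb E_e\big[v_e(u)-u^\top f_e(\hat\pi)-H_e(\hat\pi)\big],$$
which is the entropy-regularized regret of $\hat\pi$ under $u$.

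### A.5 Proof of Proposition 6

In (a) and (b), symmetry lets us normalize $\bar W=I$. Dropping the subscript $e$, put
$$a=\mathbb E[W_{11}P_{11}],\qquad a'=\mathbb E[W_{11}P_{22}],\qquad t=\mathbb E[W_{12}P_{12}].$$
The identity $WP=W$ gives $a+(d-1)t=1$. As $0\le a\le1$, we get $0\le t\le1/(d-1)$.

By sign invariance, $\mathbb E[W_{ik}P_{lj}]$ vanishes unless the four indices are equal in pairs. For traceless $A$, it follows that
$$\mathbb E\operatorname{tr}(A^\top WAP)=(a-t)\sum_iA_{ii}^2+a'\sum_{i\ne j}A_{ij}^2+t\sum_{i\ne j}A_{ij}A_{ji}.$$
Hence $\lambda=\max(a-t,\,a'+t)$. This proves (b), where $a,a'\le\mu$.

In (a), a rotation takes $\operatorname{diag}(1,-1,0,\dots,0)$ to a symmetric matrix with zero diagonal. So $a-t=a'+t=\lambda$. Also $\operatorname{tr}P=m$ gives $a+(d-1)a'=m$. Therefore
$$\lambda+dt=1,\qquad d\lambda-(d-2)t=m,\qquad\text{and so}\qquad\lambda=\frac{(m+1)d-2}{(d+2)(d-1)}.$$
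The formula for $\sigma$ follows. Since $(m+1)d-2\le(m+2)(d-1)$, we have $\sigma_+\le2(m+2)/(d-m)$. Thus $\Lambda\le2(m+2)/(d+m+4)$.

In (c), we work in the sum-zero subspace of $\mathbb R^n$. There $P_e=x_ex_e^\top$, where $x_e$ is the normalized difference of two coordinate vectors, and $\bar W=I/d$. The operator $\mathcal T$ of Appendix A.1 is proportional to $A\mapsto\sum_e(x_e^\top Ax_e)P_e$. The nonzero spectrum of this map is that of the Gram matrix
$$\big((x_e^\top x_{e'})^2\big)_{e,e'}=\tfrac12I+\tfrac14NN^\top,$$
where $N$ is the pair–item incidence matrix. Since $N^\top N=(n-2)I+\mathbf 1\mathbf 1^\top$, the largest eigenvalue is $n/2$ and is simple, and the next is $n/4$. The largest corresponds to $A=I$. Hence $\lambda=1/2$. ∎

### A.6 Proof of Theorem 7

**(a)** Repeat Appendix A.2 with the Hermite expansion on $\mathbb R^{pd}$. Each input index now consists of a person and a coordinate. In degree one, apply (2) separately for each person $i$, which produces $c_i$. In higher degrees, fix the person labels as well as all but two input coordinates. The remaining array satisfies the hypothesis of (3), whose proof did not use symmetry between the two indices. Sum as before.

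**(b)** Let $F=\operatorname{Pool}y$ and $a(x)=\mathbb EF(x+Z)$. This Gaussian convolution is smooth, since $F(x+Z)$ is square-integrable for some $x$. Let $c(x)I$ be the orthogonal projection of the Jacobian $\nabla a(x)$ onto the multiples of $I$. Put
$$r=\|F(X+Z)-a(X)-c(X)Z\|^2.$$
Applying Theorem 3 conditionally on $X$ gives $r\le\sigma_+\operatorname{Dis}(y)$.

The Hermite coefficients of $F(x+\cdot)$ in degrees one and two are $\nabla a(x)$ and $\nabla^2a(x)/\sqrt2$. With norms now averaged over $X$ as well, this gives
$$\|\nabla a-cI\|^2+\tfrac12\|\nabla^2a\|^2\le r.$$
Each $(\partial_jc)I$ is a projection of $\partial_j\nabla a$, so $\operatorname{tr}\bar W\cdot\mathbb E|\nabla c(X)|^2\le2r$.

Let $\bar c=\mathbb Ec(X)$ and $b=\mathbb E[a(X)-\bar cX]$. Apply the assumed Poincaré inequality first to $c$, and then to the coordinates of $\bar W^{1/2}(a(x)-\bar cx)$. We obtain
$$\operatorname{tr}\bar W\cdot\operatorname{Var}c(X)\le2Cr,\qquad \|a(X)-\bar cX-b\|^2\le C\|\nabla a-\bar cI\|^2\le C(1+2C)r.$$
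Finally, write
$$F-b-\bar c\theta=(F-a-cZ)+(c-\bar c)Z+(a-\bar cX-b).$$
The three terms are orthogonal conditionally on $X$. Their squared norms sum to at most $r+2Cr+C(1+2C)r=(1+C)(1+2C)r$. ∎

### A.7 Proof of Theorem 8

Let $h_e(u)$ be the optimal return in $e$ under $u$. It is convex and positively homogeneous in $u$.

**Bounding the human's features.** By isotropy, we can generate $e$ in two steps. First draw an environment $e_0$ whose features span a fixed copy of $\mathbb R^m$. Then apply an independent Haar-distributed orthogonal matrix $O$ to its features.

Condition on $P_e$, and let $q$ lie in its range. Then $O^\top q$ is uniform on the sphere of radius $|q|$ in $\mathbb R^m$, independently of $e_0$. Hence $\mathbb E[h_e(q)\mid P_e]=\omega|q|$ for a constant $\omega$. In particular,
$$J^*=\omega\,\mathbb E|P_e\theta|\ge\omega\sqrt{2m/\pi},$$
where we compared the $\ell_2$ and $\ell_1$ norms in $\mathbb R^m$.

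Let $y=\mathbb E[f(\tau)\mid P_e,\theta]$. This is a function of $(P_e,P_e\theta)$ with values in the range of $P_e$. No policy earns more than $h_e(q)$ under $q$, so $q^\top y\le\omega|q|$ for all $q$ in that range. Thus $|y|\le\omega$.

**Estimation error.** Apply Corollary 4(a), treating $P_e$ itself as the environment and taking $W_e=P_e$. Then $\bar W=(m/d)I$, $F=(d/m)\mathbb E[f(\tau)\mid\theta]$ and $c=J/m$. We get
$$\tfrac md\,\mathbb E|F-\mathbb EF-c\theta|^2\le\Lambda\omega^2.$$
Put $\tilde\theta=(d/J)\hat\theta$. Its mean given $\theta$ is $(F-\mathbb EF)/c$. Its expected squared distance from that mean is at most $2d^2B^2/(nJ^2)$. Using Proposition 6(a),
$$\frac1d\,\mathbb E|\tilde\theta-\theta|^2\le\frac{\Lambda\omega^2m}{J^2}+\frac{2dB^2}{nJ^2}\le\frac{\pi\Lambda}{2\kappa^2}+\frac{2dB^2}{nJ^2}\le\delta.\tag{7}$$

**Test return.** On the test distribution, isotropy gives $\mathbb Eh_{e'}(u)=\omega'|u|$ for a constant $\omega'$. The average feature vector of policies that are optimal for $u$ is a subgradient of this function. It therefore equals $\omega'u/|u|$ when $u\ne0$. The regret of optimizing $\tilde\theta$, or equivalently $\hat\theta$, is thus
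$$\frac{\omega'|\theta|}2\left|\frac{\theta}{|\theta|}-\frac{\tilde\theta}{|\tilde\theta|}\right|^2\le2\omega'\min\left\{|\theta|,\frac{|\tilde\theta-\theta|^2}{|\theta|}\right\}.$$
The right side also bounds the regret when $\tilde\theta=0$.

By (7), the event $|\theta|\ge\sqrt d/2$ contributes at most $4\omega'\sqrt d\,\delta$ to the expected regret. By Chebyshev's inequality, its complement has probability at most $32/(9d)$. This is at most $0.4\delta$, because $\delta\ge3\pi/d$. The expected regret is therefore at most $4.4\,\omega'\sqrt d\,\delta$. The optimal test return is at least $\omega'\sqrt{2d/\pi}$, and $4.4\sqrt{\pi/2}<6$. This proves (a).

**The case $m=d$.** Since $d$ is even, there is an orthogonal matrix $S$ with $S^\top=-S$. The matrices $R_\pm=\kappa I\pm\sqrt{1-\kappa^2}\,S$ are then orthogonal. Consider the two humans who act optimally for $R_+\theta$ and for $R_-\theta$, with a common tie-breaking rule. Both are local because $P_e=I$. Both have $J=\kappa J^*$, by the subgradient formula above and the identity $\theta^\top R_\pm\theta=\kappa|\theta|^2$.

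The joint law of $v=R_\pm\theta$ and the learner's data is the same for both humans. Let $x$ be the expected test feature vector of the learner's policies, so that $|x|\le\omega'$. The learner's return, averaged over the two humans, is
$$\mathbb E\Big[\tfrac12(R_+^\top v+R_-^\top v)^\top x\Big]=\kappa\,\mathbb E[v^\top x]\le\kappa\,\omega'\,\mathbb E|v|.$$
The right side is $\kappa$ times the optimal test return. So the bound holds for at least one of the two humans, which proves (b). ∎
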